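# The Price of Monotonic Improvement in Feasible-Side Real-Time Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real-time optimization scheme is often required to keep every experiment feasible and to lower the cost at every experiment. Sufficient conditions for both properties are known, but the best convergence speed compatible with them is not. We determine it for smooth convex plants with any number of uncertain constraints. In scaled units, the number of experiments needed to reach accuracy $\varepsilon$ is of exact order $1/(\varepsilon+B\sqrt\varepsilon)$, where $B$ measures how strongly the constraints bind at the optimum. Acceleration is therefore impossible at an unconstrained optimum, while binding constraints restore the full accelerated rate. The optimal scheme does not need to know $B$. It does need the target accuracy in advance, and we prove that this is unavoidable. For nonconvex plants, we give a projection that enforces both properties and retains local superlinear convergence when a constraint binds.

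## 1. Monotonic Improvement: Problem Structure, Guarantees, and Speed

In real-time optimization (RTO), one seeks to solve

$$\underset{u\in\mathbb R^{n_u}}{\text{minimize}}\ \ \phi(u)\qquad\text{subject to}\quad g_j(u)\le 0,\quad j=1,\dots,n_g, \tag{1}$$

where the functions describe a plant and can be evaluated only by applying inputs $u_0,u_1,\dots$ to it. Each application is an *experiment*. The inputs are confined to a known box $\mathcal I$, whose bounds we include among the $g_j$ as affine constraints.

Bunin, François and Bonvin (2013a) introduced sufficient conditions for feasibility and optimality (SCFO). These turn an arbitrary RTO algorithm into one with two properties:

- every experiment satisfies the constraints;
- every experiment lowers the cost, until the scheme stops.

Their later work treats imperfect knowledge and practical speed-ups (2013b) and refines the convergence theory (2014). The first paper closes by asking how much the enforcement of the SCFO slows an algorithm down. Behind this lies a question that does not depend on any particular projection: *how fast can any scheme with these two properties be?*

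One would expect no improvement on gradient descent, since accelerated methods are not monotone and a plant offers no way to discard a bad trial. We show that this is correct only at an unconstrained optimum. For convex plants, the optimal number of experiments is

$$\Theta\!\left(\frac{1}{\varepsilon+B\sqrt\varepsilon}\right), \tag{2}$$

where $B\in[0,1]$ is comparable to the sum of the initial constraint slacks weighted by their Lagrange multipliers. For fixed $B>0$, this is the order $\varepsilon^{-1/2}$ that is optimal in high dimension without either property. To our knowledge, the best previous bound with both properties was $O(1/\varepsilon)$.

The reason for (2) is as follows. A step of length $h$ into unexplored territory must lower the cost by about $h^2$, to insure against unseen curvature. Covering a unit distance in $N$ steps thus uses up about $1/N$ of the remaining cost gap. A back-off of size $\theta$ from binding constraints keeps a gap of $B\theta$ in reserve, yet linearizations made there are accurate to $\theta^2$ on the boundary. A scheme can therefore search at the back-off $\theta\approx\sqrt\varepsilon$, and move to the boundary only at the end. Theorems 1 and 3 show that this strategy is optimal and can be realized.

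The assumptions are:

- **A1**: $\phi$ and $g_j$ are differentiable on $\mathbb R^{n_u}$, and their gradients have known Lipschitz constants $M$ and $M_j$.
- **A2**: $g_j(u_0)<0$ for all $j$.
- **A3**: $\phi$ and all $g_j$ are convex. This is dropped in Section 4.4.

As in Bunin et al. (2013a), each experiment returns exact function values and gradients.

Section 2 sets up the problem. Section 3 gives the lower bounds and Section 4 the matching scheme, followed by the nonconvex result. Section 5 concludes, and the longer proofs are in the appendix.

## 2. Mathematical Preliminaries

Norms are Euclidean, $\mathbb B(c,r)$ is a closed ball, and $[x]_+=\max\{x,0\}$. A function is *$\Lambda$-smooth* if its gradient is $\Lambda$-Lipschitz. The linearization of $f$ at $y$ is $f^y(u)=f(y)+\nabla f(y)^T(u-y)$. We use the standard inequality $\|\nabla f\|^2\le 2\Lambda(f-\inf f)$ for $\Lambda$-smooth $f$.

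Let $D$ bound the diameter of $\mathcal I$, and enlarge $M$ if needed so that $\|\nabla\phi(u_0)\|\le MD$. Divide the inputs by $D$, the cost by $MD^2$, and each $g_j$ by $|g_j(u_0)|$. From now on, therefore,

$$\operatorname{diam}\mathcal I\le1,\quad \phi\text{ is 1-smooth},\quad \|\nabla\phi(u_0)\|\le1,\quad g_j(u_0)=-1,\quad g_j\text{ is }\chi\text{-smooth},$$

where $\chi$ bounds the original ratios $M_jD^2/|g_j(u_0)|$. Put $L=1+2\chi$, and note that $\|\nabla\phi\|\le2$ on $\mathcal I$.

Under A3, let $u^*$ be a minimizer and $\phi^*$ its cost. By A2 there is a Karush-Kuhn-Tucker (KKT) multiplier $\mu^*$. Define

$$\mathcal L_\mu=\phi-\phi^*+\sum_j\mu_jg_j,\qquad V=\mathcal L_{\mu^*}\ge0,\qquad G=\sum_j\mu_j^*g_j,\qquad P=\sum_j\mu^*_j .$$

**Definition 1 (Binding Strength).** The binding strength of a convex plant is $B=\nabla\phi(u^*)^T(u_0-u^*)$. The class $\mathcal P(\beta)$ consists of the scaled convex plants with given $n_u$ and $\chi$ and with $B\ge\beta$.

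**Definition 2 (Admissibility and Complexity).** A *scheme* is a possibly randomized rule that chooses $u_{k+1}\in\mathcal I$ from past measurements. A run is *admissible* if all its experiments are feasible and their costs are nonincreasing. Let $N^*(\varepsilon,\beta)$ be the least $N$ for which some scheme, on each plant in $\mathcal P(\beta)$, produces with probability at least $9/10$ an admissible run with $\phi(u_N)-\phi^*\le\varepsilon$.

**Lemma 1 (Value of a Back-Off).**

(a) $P\le B\le1$ and $B\le LP$. In particular, $B>0$ if and only if $\nabla\phi(u^*)\ne0$.

(b) For every $y$, $\ G^y(u_0)\le-\max\{P,\ B-\sqrt{2LV(y)}\}$.

(c) If $w$ is feasible, $\phi(w)-\phi^*\le\lambda$ and $\theta\in[0,1]$, then
$$\phi(w+\theta(u_0-w))-\phi^*\le\lambda+\theta B+\theta\sqrt{2\lambda}+\theta^2/2 .$$

*Proof.* The function $R(u)=G(u)+\nabla\phi(u^*)^T(u-u^*)$ is convex and $\chi P$-smooth, and it vanishes with its gradient at $u^*$. Hence $0\le R(u_0)=B-P\le\chi P/2$. Convexity gives $B\le\phi(u_0)-\phi^*\le1$, which proves (a).

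For (b), we have $G^y(u_0)\le G(u_0)=-P$. Since $0\le R\le V$, we also have
$$G^y(u_0)+B=R^y(u_0)\le R^y(u^*)+\|\nabla R(y)\|\le\sqrt{2LV(y)} .$$

For (c), optimality gives $\nabla\phi(u^*)^T(w-u^*)\ge0$. Applying the standard inequality to $\phi-\phi^{u^*}$ yields $\|\nabla\phi(w)-\nabla\phi(u^*)\|\le\sqrt{2\lambda}$. Thus $\nabla\phi(w)^T(u_0-w)\le B+\sqrt{2\lambda}$, and smoothness gives the claim. ∎

The cost gap cannot measure progress, because the scheme will keep it large on purpose. We use instead a quantity that certifies that a good feasible point is nearby.

**Definition 3 (Local Gap).** With $\mathcal M=\{\mu\ge0:\sum_j\mu_j\le2\}$, let
$$\mathcal E(c,r)=\max_{\mu\in\mathcal M}\ \tfrac12\Big[\mathcal L_\mu(c)+\min_{u\in\mathbb B(c,r)}\mathcal L_\mu(u)\Big].$$

Each $\mathcal L_\mu$ with $\mu\in\mathcal M$ is convex and $L$-smooth, and $\mathcal E$ is nonincreasing in $r$.

**Lemma 2 (Properties of the Local Gap).** Let $c$ be feasible and $\mathcal E=\mathcal E(c,r)$. Then $V(c)/2\le\mathcal E\le\phi(c)-\phi^*$. Moreover, some feasible $w$ satisfies $\|w-c\|\le r+\mathcal E$ and $\phi(w)-\phi^*\le\mathcal E$.

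*Proof.* The first claim follows from $\mu^*\in\mathcal M$ and the feasibility of $c$. By the minimax theorem, some $u\in\mathbb B(c,r)$ satisfies $\max_{\mu\in\mathcal M}\mathcal L_\mu(u)\le\mathcal E$. With $\nu=\max_j[g_j(u)]_+$, this reads $\phi(u)-\phi^*+2\nu\le\mathcal E$. Since $0\le V(u)\le\phi(u)-\phi^*+\nu$, we get $\nu\le\mathcal E$. By convexity, $w=(u+\nu u_0)/(1+\nu)$ has the stated properties. ∎

## 3. Limits on Convergence Speed

### 3.1. Existing Lower Bounds

The classical $\varepsilon^{-1/2}$ bound (Nemirovski and Yudin, 1983; Nesterov, 2004) applies to all first-order methods and uses a dimension polynomial in $1/\varepsilon$. The order $1/\varepsilon$ is known to be tight for gradient descent in particular (Drori and Teboulle, 2014). Jarre (2013) showed that methods following a descent path can be very slow on a nonconvex example. Chen (2021) studied the price of monotone *inputs* in bandit problems. We bound all schemes with monotone *costs*, using the usual technique of indistinguishable instances.

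### 3.2. A Necessary Condition for Monotonic Improvement

The descent condition of the SCFO, with the identity as the quadratic upper bound, is

$$\nabla\phi(u_k)^Td+\tfrac12\|d\|^2<0,\qquad d=u_{k+1}-u_k . \tag{3}$$

It implies $\phi(u_{k+1})<\phi(u_k)$. A quadratic margin of this kind is also necessary.

**Lemma 3 (Necessary Cost Decrease).** Let a deterministic scheme be admissible on all convex plants, or on all those whose cost has a given modulus of strong convexity. On any such plant with a $\frac12$-smooth cost,
$$\phi(u_k)-\phi(u_{k+1})\ge\tfrac14\operatorname{dist}\big(u_{k+1},\operatorname{conv}\{u_0,\dots,u_k\}\big)^2 .$$

*Proof.* Add to $\phi$ one quarter of the squared distance to this convex hull. The added function is convex and $\frac12$-smooth, and it changes no measurement up to iteration $k$. The scheme therefore chooses the same $u_{k+1}$, which must not raise the modified cost. ∎

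**Corollary 1 (Unconstrained Optima).** Let $\kappa>4$, $\phi(u)=u^2/(2\kappa)$, $\mathcal I=[-\frac14,\frac34]$ and $u_0=\frac12$. Any scheme as in Lemma 3, with modulus $1/\kappa$, satisfies $u_{k+1}\ge(1-4/\kappa)u_k$ for all $k$.

*Proof.* Inductively, $u_0\ge\dots\ge u_k>0$, and admissibility gives $\rho=u_k-u_{k+1}\ge0$. Lemma 3 gives $\rho^2/4\le u_k\rho/\kappa$. ∎

Thus even one input suffices to exclude both accelerated and superlinear rates at an unconstrained optimum.

### 3.3. Lower Bounds with Binding Constraints

**Theorem 1 (Minimal Number of Experiments).** There is an absolute constant $c>0$ such that, for $0\le\beta\le\frac1{10}$, $0<\varepsilon\le\frac1{576}$, $\chi\ge0$ and $n_u\ge1+32\ln(10/\varepsilon)$,
$$N^*(\varepsilon,\beta)\ge\frac{c}{\varepsilon+\beta\sqrt\varepsilon}.$$
For deterministic schemes whose nonzero steps all satisfy (3), the same bound holds for every $n_u\ge2$.

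**Theorem 2 (Acceleration Requires a Target Accuracy).** Fix $0\le\beta\le\frac1{10}$, $p>1$ and $C>0$. For all sufficiently large $n_u$, no scheme produces, with probability at least $9/10$ on each plant in $\mathcal P(\beta)$, an admissible run with
$$\phi(u_k)-\phi^*\le Ck^{-p}\qquad\text{for all }k\ge1 .$$

*Proof.* Both theorems are proved in the appendix. ∎

*Remarks*

- The hard plants have box constraints only. In dimension $O(\log(1/\varepsilon))$, a cutting-plane method solves them with $O(\log^2(1/\varepsilon))$ feasible experiments. The bound of Theorem 1 is thus due to monotonicity alone.
- Theorem 2 applies to every admissible scheme that is run without a target accuracy or a budget. A scheme that lowers the cost too early has nothing left with which to pay for later moves.

## 4. Guarantees on Convergence Speed

### 4.1. Existing Approaches

The available methods meet the requirements only in part.

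- The moving balls method (Auslender et al., 2010) is feasible and monotone, with complexity $O(1/\varepsilon)$ on convex problems.
- Accelerated methods with linearized constraints (Nesterov, 2004, Section 2.3; Zhang and Lan, 2022) attain the order $\varepsilon^{-1/2}$ but guarantee neither property.
- Monotone accelerated methods (Beck and Teboulle, 2009) reject bad trial points after evaluating them. On a plant, those trials are experiments.
- Safe optimization methods (Usmanova et al., 2022; Guo et al., 2023; Usmanova and Levy, 2025) keep all evaluations feasible under weaker measurement models. They do not provide an accelerated rate with a cost decrease at every evaluation.

Our inner iteration is the constrained accelerated step of Zhang and Lan, in the three-sequence form of Auslender and Teboulle (2006). Pulling points toward an interior point to obtain feasibility is also familiar (e.g., Renegar, 2016). What is new is the use of this back-off to pay for monotonicity, and the schedule that removes it.

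### 4.2. Basic Implementation

Fix $\alpha=1/360$, a small constant $\gamma>0$ depending only on $\chi$, and an integer $I\ge1$. The scheme runs through *epochs* $i=0,\dots,2I-1$, with back-off, tolerance and search radius

$$\theta_i=\gamma2^{-i},\qquad e_i=4^{-\min\{i,I\}},\qquad r_i=4^{-[i-I]_+}. \tag{4}$$

Within an epoch we drop the index $i$.

**Initialization of an Epoch**

1. Let $c=c_i$ be the current input. Set $Z=\mathbb B(c,3r)$, $H(z)=(1-\theta)z+\theta u_0$, the gain $K=\gamma\theta/r$, and the weight $\Gamma=1$.

**A Leg: Iterations with a Fixed Gain**

2. Set $t=0$, let $x_0=y_0$ be the current input, and let $z_0=H^{-1}(y_0)$.

3. Writing $f^t$ for $f^{y_t}$, compute
$$\begin{aligned}
z_{t+1}&=\arg\min\Big\{\phi^t(z)+\tfrac{LK}{2}\|z-z_t\|^2:\ z\in Z,\ \ g_j^t(z)\le0\ \ \forall j\Big\},\\
x_{t+1}&=(1-K)x_t+KH(z_{t+1}),\\
y_{t+1}&=(1-K)x_{t+1}+KH(z_{t+1}).
\end{aligned} \tag{5}$$

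4. If the step from $y_t$ to $y_{t+1}$ passes test (3), apply $y_{t+1}$ to the plant. Multiply $\Gamma$ by $(1-K)^2$ if $t=0$, and by $1-K$ otherwise. If $\Gamma\le\alpha$, the epoch is *completed* and the next one begins. Otherwise increase $t$ and return to Step 3.

**Failure of the Test**

5. If the test fails, $y_{t+1}$ is not applied. If $Kr^2>\gamma e$, halve $K$ and return to Step 2. Otherwise the epoch is *abandoned*: begin the next one if $i<I$, and stop if $i\ge I$.

The scheme also stops after the last epoch. Only the accepted points $y_{t+1}$ are experiments, and a failed test uses none.

### 4.3. Feasibility, Monotonicity, and Optimal Speed

**Theorem 3 (Accelerated Monotonic Convergence).** For each $\chi$ there are $\gamma,C>0$, independent of $n_u$ and $n_g$, with the following property. Under A1–A3, the scheme:

(i) keeps every experiment strictly feasible;

(ii) strictly lowers the cost at every experiment;

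(iii) ends at an input with $\phi-\phi^*\le C4^{-I}$;

(iv) uses at most $C/(4^{-I}+2^{-I}B)$ experiments.

*Proof.* See the appendix. ∎

Taking the least $I$ with $C4^{-I}\le\varepsilon$ and combining with Theorem 1 gives the main result.

**Corollary 2 (Exact Complexity).** For $\beta$, $\varepsilon$ and $n_u$ as in Theorem 1,
$$\frac{c}{\varepsilon+\beta\sqrt\varepsilon}\ \le\ N^*(\varepsilon,\beta)\ \le\ \frac{C(\chi)}{\varepsilon+\beta\sqrt\varepsilon}.$$
One deterministic scheme attains the upper bound for all $\beta$ simultaneously.

*Interpretation of the Schedule*

The first $I$ epochs reduce the local gap to order $\varepsilon$, while the back-off falls only to order $\sqrt\varepsilon$. One cannot then simply step to the boundary. With degenerate constraints, a small error in the predicted boundary may take a long move to repair. The last $I$ epochs shrink the search radius faster than the back-off, so the remaining reserve always pays for the remaining moves. This is why neither linear independence of the constraint gradients nor strict complementarity is needed.

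**Corollary 3 (Strongly Convex Costs).** Let $\phi$ be $(1/\kappa)$-strongly convex with $\kappa$ known, and let $B>0$. Run the scheme with $I=\infty$ and $r_i=\min\{1,\sqrt\kappa\,2^{-i}\}$. Then (i) and (ii) hold, and accuracy $\varepsilon\le1$ is reached within
$$C(\chi)\sqrt\kappa\,\big(\ln(2\kappa/\varepsilon)+1/B\big)$$
experiments.

*Proof.* See the appendix. ∎

By Corollary 1, the factor multiplying $\ln(1/\varepsilon)$ is at least of order $\kappa$ when $B=0$. Binding constraints reduce it to $\sqrt\kappa$.

### 4.4. Nonconvex Plants and Arbitrary RTO Algorithms

The same reserve works locally without convexity, and for any algorithm that supplies targets $\hat u_{k+1}$. Fix $p\in(1,2)$ and let $u_{k+1}$ be the Euclidean projection of $\hat u_{k+1}$ onto the convex set

$$S_k=\Big\{u_k+d:\ \ \nabla\phi(u_k)^Td+\|d\|^2\le0,\quad g_j^{u_k}(u_k+d)+\tfrac\chi2\|d\|^2+\|d\|^p\le0\ \ \forall j\Big\}.$$

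A back-off by a power of the step length was used by Panier and Tits (1987) to obtain feasible iterates. Here it also pays for the next step.

**Theorem 4 (Superlinear Monotonic Convergence).** Under A1 and A2, every experiment is feasible and every change of input lowers the cost.

Let $\bar u$ be a KKT point with $\nabla\phi(\bar u)\ne0$, and suppose that some $\xi$ satisfies $\nabla g_j(\bar u)^T\xi\le-1$ for all active $j$. Write $\rho_k=\|u_k-\bar u\|$, and suppose that $\|\hat u_{k+1}-\bar u\|\le C_0\rho_k^p$ whenever $u_k$ is near $\bar u$. Then there are $A,\rho,C>0$ such that, if

$$0<\rho_k\le\rho\quad\text{and}\quad\phi(u_k)-\phi(\bar u)\ge A\rho_k^p \tag{6}$$

holds at one iteration, it holds at all later ones, with $\rho_{k+1}\le C\rho_k^p$ and $\rho_k\to0$.

*Proof.* If $u_k$ is feasible then $u_k\in S_k$, and the first claim follows from smoothness.

Set $A=2\|\nabla\phi(\bar u)\|\|\xi\|+1$ and assume (6). Let $v=\bar u+2\rho_k^p\xi$, so that $\|v-u_k\|=\rho_k(1+o(1))$ as $\rho_k\to0$. At $v$, the left side of the cost inequality defining $S_k$ is at most
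$$\phi(v)-\phi(u_k)+O(\rho_k^2)\le-\rho_k^p+O(\rho_k^2).$$
The left side for an active constraint is at most $-2\rho_k^p+(1+o(1))\rho_k^p$, and the inactive constraints hold by continuity. Thus $v\in S_k$ for small $\rho$, and
$$\rho_{k+1}\le2\|\hat u_{k+1}-\bar u\|+\|v-\bar u\|\le C\rho_k^p\le\rho_k/2 .$$

The step therefore has length at least $\rho_k/2$, so $g_j(u_{k+1})\le-(\rho_k/2)^p$ for all $j$. The multiplier $\bar\mu$ at $\bar u$ is nonzero, so $u_{k+1}\ne\bar u$. Stationarity of the Lagrangian gives
$$\phi(u_{k+1})-\phi(\bar u)\ge\Big(\sum_j\bar\mu_j\Big)(\rho_k/2)^p-O(\rho_{k+1}^2).$$
This exceeds $A\rho_{k+1}^p=O(\rho_k^{p^2})$ for small $\rho$, so (6) holds at $k+1$. ∎

Condition (6) holds at all sufficiently close points whose direction from $\bar u$ makes an angle with $\nabla\phi(\bar u)$ below any fixed acute angle. Corollary 1 shows that the hypothesis $\nabla\phi(\bar u)\ne0$ cannot be removed.

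## 5. Conclusions

For smooth convex plants, the speed compatible with feasibility and monotonic improvement is given by (2). It ranges from the rate of gradient descent to the fully accelerated rate, according to how strongly the constraints bind. Bunin et al. (2013a) observed that staying away from the constraints tends to speed up the SCFO. The present results quantify this: a back-off of order $\sqrt\varepsilon$, held until the search is nearly over, achieves the optimal order.

Several limitations remain. Measurements and gradients are exact, and the constants are large and not optimized. The lower bound for arbitrary schemes needs a dimension logarithmic in $1/\varepsilon$, so schemes that go beyond test (3) may do better in fixed dimension. For nonconvex plants, the speed guarantee is only local.

## Appendix

### Proof of Theorems 1 and 2

**The plants.** Let $m=n_u-1$ and $u=(s,\eta)\in\mathbb R\times\mathbb R^m$. The only constraints are $0\le s\le\frac12$ and $|\eta_l|\le1/(4\sqrt m)$, and $u_0=(\frac14,0)$. For $v\in\{\pm m^{-1/2}\}^m$, put $\xi=v^T\eta$, which lies in $[-\frac14,\frac14]$. With $\omega=24\sqrt\varepsilon\le1$, $a=\min\{1,\beta/\omega\}$ and $\tau\in[\frac1{16},\frac18]$, define

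$$\phi_v=5\beta s+\tfrac18\big[\omega(\tfrac14-\xi)-as\big]_+^2,\qquad \phi_{v,\tau}=\phi_v+\tfrac14[\xi-\tau]_+^2 .$$

Both costs are convex, with smoothness constants $\frac12$ and $1$ and with gradient norm below $1$ at $u_0$. On the box, their derivatives in $s$ are at least $5\beta-a\omega/8\ge4\beta$. If $\beta>0$, their minimizers thus have $s=0$. The $s$-component contributes at least $\beta$ to $B$, and the $\eta$-component is nonnegative by optimality. Both plants therefore lie in $\mathcal P(\beta)$. The minimum of $\phi_v$ is $0$.

Call a point *low* if $as\le\omega/2$. At all other points of the box, $\phi_v$ has the value and gradient of $5\beta s$, which do not depend on $v$. Since $\beta=a\max\{\beta,\omega\}$, every low point has cost
$$\phi_v\le E:=3\omega(\beta+\omega)\le1728(\varepsilon+\beta\sqrt\varepsilon).$$
If $\phi_v\le\varepsilon$, then $as\le\varepsilon/(5\omega)$, so the point is low. It also satisfies
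$$\tfrac14-\xi\le\frac{\sqrt{8\varepsilon}+\varepsilon/(5\omega)}{\omega}<\tfrac18 .$$

**The direction $v$ is hidden.** Consider a scheme that succeeds within $N$ experiments with probability at least $9/10$, and suppose that $Ne^{-m/32}\le1/10$. Draw $v$ uniformly and run the scheme on $\phi_v$. Let $k_1$ be the index of the first low experiment.

For $k\le k_1$, the inputs agree with those of a run on the cost $5\beta s$ with the same random seed, and that run is independent of $v$. By Hoeffding's inequality, each of its inputs has $\xi\ge\frac1{16}$ with probability at most $e^{-m/32}$. The following event $\mathcal A$ thus has probability at least $8/10$: the run on $\phi_v$ succeeds, and $\xi_k<\frac1{16}$ for all $k\le k_1$. On $\mathcal A$ we have $\xi_N>\frac18$ and $k_1<N$.

Put $\Delta_k=\phi_v(u_{k-1})-\phi_v(u_k)$ and $S=\sum_{k_1<k\le N}\sqrt{\Delta_k}$. We claim that

$$S>\tfrac1{64}\quad\text{for some run in }\mathcal A. \tag{7}$$

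Suppose not, and draw $\tau$ uniformly and independently. On $\mathcal A$, let $k$ be the first index with $\xi_k>\tau$, so that $k_1<k\le N$. With the same seed, the run on $\phi_{v,\tau}$ has the same inputs through $u_k$. It is admissible only if $0<\xi_k-\tau\le2\sqrt{\Delta_k}$.

The values of $\tau$ for which this happens have total length at most $2S\le\frac1{32}$, which is half the length of their range. The run on $\phi_{v,\tau}$ is therefore inadmissible with probability at least $4/10$. The same is then true for some fixed pair $(v,\tau)$, a contradiction. This proves (7).

**Theorem 1.** We may assume $N\le1/\varepsilon$, in which case the hypothesis on $n_u$ gives $Ne^{-m/32}\le1/10$. The decreases after $k_1$ sum to at most $E$. Hence $S\le\sqrt{NE}$, and (7) gives $N\ge1/(4096E)$.

For the second statement, (3) and $\frac12$-smoothness give $\Delta_k\ge\frac14\|u_k-u_{k-1}\|^2$. The run through $k_1$ does not depend on $v$, so we can choose the sign of $v$ to make $\xi_{k_1}\le0$. Reaching $\xi>\frac18$ then requires $S\ge\frac1{16}$, and the same conclusion follows.

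**Theorem 2.** Include the claimed rate in the definition of success. Given $\varepsilon$, take $N=\lceil(C/\varepsilon)^{1/p}\rceil$ and any sufficiently large $m$. Applying the Cauchy-Schwarz inequality on each block $2^j<k\le2^{j+1}$ gives, on $\mathcal A$,
$$S\le\sqrt E+\sum_{j\ge0}\sqrt{2^j\min\{E,\ C2^{-pj}\}} .$$
Since $p>1$, the right side tends to $0$ with $\varepsilon$ by dominated convergence. For small $\varepsilon$ this contradicts (7). ∎

### Proof of Theorem 3

Assume $\gamma\le\alpha/(1024L)$. Until Step 7, constants $C,C_0,C_1$ depend only on $\chi$ and not on $\gamma$, which is fixed in Step 6. The schedule (4) gives

$$\theta\le\gamma r,\qquad\theta\le\gamma\sqrt e,\qquad e\le r\le1,\qquad Kr\le\gamma\theta .$$

The *experiments of an epoch* include its initial point $c$. For such an experiment $u$, let $\Gamma$ denote the weight at the time $u$ is reached. A leg with $t\ge1$ accepted steps multiplies the weight by $(1-K)^{t+1}$. Claim (ii) is immediate from test (3).

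**Step 1: One iteration.** Suppose that $c$ is feasible. Every feasible point of $Z$, in particular $c$, satisfies the constraints of (5), so $z_{t+1}$ exists. It lies in $\mathcal I$, because affine constraints equal their linearizations.

By induction, all $x_t$, $y_t$ and $H(z_t)$ lie in $\mathcal I\cap\mathbb B(c,3r+\theta)$. Also $\|z_0-y_0\|\le2\theta$. All points of the epoch thus lie in $\mathbb B(c,4r)$. For every $t\ge0$ we have $y_t=(1-K)x_t+KH(z_t)$. Consequently $\|x_{t+1}-y_t\|\le K\|z_{t+1}-z_t\|$, and

$$y_{t+1}-y_t=K\big(H(z_{t+1})-y_t\big)+K(1-K)\big(H(z_{t+1})-H(z_t)\big). \tag{8}$$

In particular, $\|y_{t+1}-y_t\|\le16Kr$. For any convex $\Lambda$-smooth $f$, the quadratic upper bound at $y_t$ and the inequality $f^t(x_t)\le f(x_t)$ now give

$$f(x_{t+1})\le(1-K)f(x_t)+Kf^t(H(z_{t+1}))+\tfrac{\Lambda K^2}{2}\|z_{t+1}-z_t\|^2, \tag{9}$$

$$f(y_{t+1})\le(1-K)^2f(x_t)+(2K-K^2)f^t(H(z_{t+1}))+128\Lambda K^2r^2. \tag{10}$$

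**Step 2: Feasibility.** Suppose that $f^t(H(z_{t+1}))\le b$ at all accepted steps of the epoch up to $u$, and put $b'=b+128\Lambda\gamma\theta$. Since $Kr^2\le\gamma\theta$, (9) and (10) give
$$f(x_{t+1})-b'\le(1-K)(f(x_t)-b'),\qquad f(y_{t+1})-b'\le(1-K)^2(f(x_t)-b').$$
Iterating over the steps and legs yields

$$f(u)\le\Gamma f(c)+(1-\Gamma)(b+128\Lambda\gamma\theta). \tag{11}$$

For $f=g_j$ we may take $b=-\theta$, because
$$g_j^t(H(z_{t+1}))=(1-\theta)g_j^t(z_{t+1})+\theta g_j^t(u_0)\le-\theta .$$
As $128\chi\gamma<1$, claim (i) follows by induction over the epochs.

**Step 3: Progress in the Lagrangian.** Call $(w,\lambda)$ a *comparator* for the epoch if $w\in Z$ is feasible and $\phi(w)-\phi^*\le\lambda$. Fix $\mu\in\mathcal M$ and put $f=\mathcal L_\mu-\lambda$. Let $\Xi$ be the largest value of $\|\nabla f\|$ at the experiments of the epoch up to $u$. We claim that

$$f(u)\le\Gamma f(c)+\theta\Xi+\theta^2. \tag{12}$$

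Put $D_t=\|z_t-w\|^2\le64r^2$. The objective in (5) is $LK$-strongly convex, so

$$\phi^t(z_{t+1})-\phi^t(w)\le\tfrac{LK}2\big(D_t-D_{t+1}-\|z_{t+1}-z_t\|^2\big)\le32LKr^2. \tag{13}$$

We have $f^t(z_{t+1})\le\phi^t(z_{t+1})-\phi^t(w)$ and $f^t(H(z_{t+1}))\le f^t(z_{t+1})+\theta\Xi$. By (9) and (13), the quantity
$$\Phi_t=f(x_t)-\theta\Xi+\tfrac{LK^2}2(D_t-64r^2)$$
therefore satisfies $\Phi_{t+1}\le(1-K)\Phi_t$. Hence
$$f(x_t)-\theta\Xi\le(1-K)^t(f(y_0)-\theta\Xi)+32LK^2r^2 .$$
Inserting this and (13) in (10) gives
$$f(y_{t+1})-\theta\Xi\le(1-K)^{t+2}(f(y_0)-\theta\Xi)+224LK^2r^2 .$$
The gain is halved between legs, so the last terms sum to at most $300L\gamma^2\theta^2\le\theta^2$. This proves (12).

**Step 4: A completed epoch.** If the epoch is completed at $c'$, then

$$\mathcal E(c',r/4)\le\lambda+\tfrac1{60}F+C\theta^2,\qquad F:=[\mathcal E(c,r)-\lambda]_+ . \tag{14}$$

To prove this, fix $\mu\in\mathcal M$, take $f$ as in Step 3, and let $\Xi$ refer to the whole epoch. Put $\delta=f(c')-\min_{\mathbb B(c',r/4)}f\ge0$. We must show that $f(c')-\delta/2\le F/60+C\theta^2$, and we may assume $f(c')>0$.

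By convexity, $f\ge f(c')-36\delta\ge-36\delta$ on $\mathbb B(c',9r)$, which contains $\mathbb B(c,5r)$. Definition 3 then gives $f(c)\le2F+36\delta$. By (12), every experiment $y$ of the epoch satisfies
$$f(y)\le2F+36\delta+\theta\Xi+\theta^2 .$$
From an experiment $y$ attaining $\Xi$, move a distance $\theta/\alpha\le r$ along $-\nabla f(y)$. The resulting point lies in $\mathbb B(c,5r)$, so
$$-36\delta\le f(y)-\theta\Xi/\alpha+L\theta^2/(2\alpha^2).$$
These two inequalities imply $\theta\Xi\le2\alpha(2F+72\delta)+C\theta^2$. Finally, (12) with $\Gamma\le\alpha$ gives
$$f(c')\le6\alpha F+180\alpha\delta+C\theta^2=F/60+\delta/2+C\theta^2,$$
which proves (14).

**Step 5: A failed test.** Suppose that each epoch $l\le i$ has $\mathcal E(c_l,r_l)\le2e_l$ and a comparator with $\lambda\le2e_l$. We show that, if the test fails at $y_t$ with gain $K$ in epoch $i$, then

$$\max\{\theta B,\ \phi(y_t)-\phi^*\}\le C_1(\lambda+\gamma e+Kr^2). \tag{15}$$

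*(a) Upper bound on the cost.* By (8), failure implies

$$\phi^t(H(z_{t+1}))-\phi(y_t)+(1-K)\nabla\phi(y_t)^T\big(H(z_{t+1})-H(z_t)\big)\ge-128Kr^2 . \tag{16}$$

If $t=0$, then $H(z_0)=y_0$ and the left side equals $(2-K)\big(\phi^0(H(z_1))-\phi(y_0)\big)$.

If $t\ge1$, then $g_j^{t-1}(z_t)\le0$, and convexity gives
$$g_j^t(z_t)\le g_j^{t-1}(z_t)+\big(\nabla g_j(y_t)-\nabla g_j(y_{t-1})\big)^T(z_t-y_{t-1})\le\sigma r,\qquad\sigma:=128\chi Kr .$$
The point $q=c+r(u_0-c)$ lies in $Z$ and has $g_j(q)\le-r$. Hence $z'=(z_t+\sigma q)/(1+\sigma)$ satisfies the constraints of (5), and $\|z'-z_t\|\le8r\min\{\sigma,1\}$. Comparing $z_{t+1}$ with $z'$ in (5) yields
$$\nabla\phi(y_t)^T(z_{t+1}-z_t)\le16\sigma r+32LKr^2\le CKr^2 .$$

In both cases, (16) gives $\phi(y_t)\le\phi^t(H(z_{t+1}))+CKr^2$. By (13) and convexity, it follows that $\phi(y_t)\le\phi(H(w))+CKr^2$. Lemma 1(c) and $\theta\le\gamma\sqrt e$ now give

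$$\phi(y_t)-\phi^*\le\theta B+\lambda+C(\gamma e+Kr^2). \tag{17}$$

*(b) Lower bound on the cost.* In any epoch $l\le i$, Lemma 2 gives $V(c_l)\le4e_l$. Let $\bar V$ be the largest value of $V$ at the experiments of that epoch so far. Applying (12) with $\mu=\mu^*$ gives $\bar V\le4e_l+\theta_l\sqrt{2L\bar V}+\theta_l^2$, and hence $\bar V\le9e_l$.

Now apply (11) to the $\chi P$-smooth function $G$. We have $G^t(H(z_{t+1}))\le\theta_lG^t(u_0)$, which Lemma 1(b) bounds. Since $128\chi\gamma\le\alpha/8$, every experiment $u$ of epoch $l$ satisfies

$$-G(u)\ge-\Gamma G(c_l)+(1-\Gamma)\theta_lb_l,\qquad b_l:=\big(1-\tfrac\alpha8\big)\max\{P,\ B-\sqrt{18Le_l}\}. \tag{18}$$

Put $C_0=16L\sqrt{18L}/\alpha$. If $B<C_0\sqrt{e_i}$, then $\theta B\le C_0\gamma e$, and (15) follows from (17). Assume therefore that $B\ge C_0\sqrt{e_i}$. There are two cases for $l\le i$:

- If $2^{i-l}\le2L$, then $e_l\le4L^2e_i$, so $b_l\ge(1-\alpha/4)B$.
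- If $2^{i-l}>2L$, then $\theta_lb_l\ge2L\theta_i(1-\alpha/8)P\ge\frac32\theta_iB$, by Lemma 1(a).

Thus $\theta_lb_l\ge\frac32\theta_iB$ for every $l<i$. Also $-G(u_0)=P\ge B/L\ge\frac32\theta_iB$. Applying (18) to the earlier epochs in turn gives $-G(c_i)\ge\frac32\theta_iB$.

The current epoch has not been completed, so $\Gamma>\alpha$ at $y_t$. Using $V\ge0$ and (18) once more,
$$\phi(y_t)-\phi^*\ge-G(y_t)\ge\big(\tfrac32\Gamma+1-\Gamma-\tfrac\alpha4\big)\theta B\ge\big(1+\tfrac\alpha4\big)\theta B .$$
Together with (17), this proves (15).

**Step 6: Accuracy.** Write $\mathcal E_i=\mathcal E(c_i,r_i)$. We show by induction that $\mathcal E_i\le e_i$ for $i\le I$, and that $\mathcal E_i\le2e_I$ for every $i\ge I$ that is reached. Lemma 2 gives $\mathcal E_0\le1$.

Each epoch is finite. Indeed, $K$ is halved only while $Kr^2>\gamma e$, so it stays bounded away from zero, and every accepted step multiplies $\Gamma$ by at most $1-K$. Note also that $r_{i+1}\ge r_i/4$.

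For $i<I$, use the comparator $(u^*,0)$.

- If the epoch is completed, (14) gives $\mathcal E_{i+1}\le e_i/60+C\gamma^2e_i$.
- If it is abandoned, (15) and Lemma 2 give $\mathcal E_{i+1}\le2C_1\gamma e_i$.

For small $\gamma$, both bounds are at most $e_i/4=e_{i+1}$.

For $i\ge I$, Lemma 2 supplies a comparator with $\lambda=\mathcal E_i$, because $r_i+2e_i\le3r_i$.

- If the epoch is completed, (14) gives $\mathcal E_{i+1}\le\mathcal E_i+C\gamma^24^{-i}$. For small $\gamma$, these increments sum to at most $e_I$.
- If it is abandoned, the scheme stops, and (15) gives $\phi-\phi^*\le4C_1e_I$.

We fix $\gamma$ to meet these finitely many requirements, which completes the induction. If the scheme reaches $c_{2I}$, then $r_{2I}=e_I$. By Lemma 2, a feasible point with cost at most $\phi^*+2e_I$ lies within $3e_I$ of $c_{2I}$. Since $\|\nabla\phi\|\le2$ on $\mathcal I$, we get $\phi(c_{2I})-\phi^*\le8e_I$. This proves (iii).

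**Step 7: Number of experiments.** Constants may now depend on $\gamma$, which is a function of $\chi$. When $K$ is halved, we have $e<Kr^2/\gamma$, and (15) then gives $e+\theta B\le CKr^2$. Every gain used in epoch $i$ is therefore at least
$$\min\Big\{\frac{\gamma\theta_i}{r_i},\ \frac{e_i+\theta_iB}{Cr_i^2}\Big\}.$$
The epoch ends no later than when $\Gamma\le\alpha$, so its number of experiments is at most

$$C\Big(\frac{r_i}{\theta_i}+\frac{r_i^2}{e_i+\theta_iB}\Big). \tag{19}$$

Put $W=4^{-I}+2^{-I}B$. By (4), $e_i+\theta_iB\ge\gamma2^{I-i}W$, and hence
$$\frac{r_i}{\theta_i}=\frac{2^{I-|i-I|}}\gamma,\qquad\frac{r_i^2}{e_i+\theta_iB}\le\frac{2^{-|i-I|}}{\gamma W}.$$
Summing over $i$ gives at most $C(2^I+1/W)$ experiments. Since $B\le1$, we have $2^I\le2/W$, which proves (iv). ∎

### Proof of Corollary 3

Here $e_i=4^{-i}$. The new radii still satisfy $\theta_i\le\gamma r_i$, $e_i\le r_i\le1$ and $r_{i+1}\ge r_i/4$, so Steps 1–5 are unchanged.

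If $\mathcal E_i\le e_i$, then $V(c_i)\le2e_i$. Strong convexity of $V$ gives
$$\|c_i-u^*\|\le\min\{1,\ 2\sqrt\kappa\,2^{-i}\}\le2r_i .$$
Hence $(u^*,0)$ is a comparator, and the case $i<I$ of Step 6 gives $\mathcal E_{i+1}\le e_{i+1}$.

It follows that $\phi(c_i)-\phi^*\le4\sqrt\kappa\,2^{-i}$, so $O(\ln(2\kappa/\varepsilon))$ epochs suffice. In (19), the first term is at most $\sqrt\kappa/\gamma$. The second is at most $\min\{2^i,\kappa2^{-i}\}/(\gamma B)$, and its sum over $i$ is at most $C\sqrt\kappa/B$. ∎
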